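# Optimality of Time-Domain Ensemble Learning for Order-Blind Students with Convex Lipschitz Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student that minimizes its training error can fail to generalize in high dimensions, even when the error is convex. We show that combining its copies at different times repairs this failure. Suppose that the examples are independent and identically distributed, the weights lie in a convex set of radius $R$ in a Hilbert space, and the error is convex and $L$-Lipschitz. Call a student order-blind if it depends on the examples received but not on their order. For every order-blind minimizer, the plain mean of its states at times $0,\dots,T$ has expected excess error at most $\pi LR/\sqrt{T+1}$, with a sub-Gaussian tail. No algorithm has a better worst-case order. The proof rests on a sharp inequality for arbitrary bounded functions along a random chain of subsets. For minimizers that may use the order, the best worst-case rate of a time-domain ensemble with weights summing to one is exactly of order $T^{-1/4}$. Averaging minimizers trained on equal disjoint parts of the data has this slower rate too.

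**Keywords:** ensemble learning, generalization error, stochastic convex optimization, stability

## 1. Introduction

Ensembles of learning machines come in two kinds. A space-domain ensemble trains several students and combines them. A time-domain ensemble follows one student and combines its copies at different time steps, which are called brothers. The second kind needs no resampling or splitting of the data. Its members, however, are strongly dependent, because each has seen all the examples of its predecessors.

Miyoshi, Uezu and Okada [1] and Miyoshi and Okada [2] analyzed time-domain ensembles of perceptrons with Gaussian inputs. They observed that a student can keep moving after its error has settled. This motion supplies a diversity that students sharing the same examples lack. For one setting of their linear model, the time domain gains a factor of two over the space domain. Their calculations concern particular rules and one input distribution, and they leave a general question. When a student fits its examples but generalizes poorly, must it move enough for its brothers to correct one another?

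Stochastic convex optimization is a demanding setting for this question. With $T$ examples, the best possible worst-case excess error is of order $LR/\sqrt T$ in every dimension [3]. It is attained by stochastic gradient descent and by regularized minimization [4, 5]. Plain minimization of the training error, in contrast, can have an excess error of order one [5], already in dimension proportional to $T$ [6]. Burla and Livni [7] constructed such a problem in dimension $6T$ in which the minimizer is unique. There, any number of minimizers trained on the same examples coincide and fail together.

Existing general guarantees for time averages transfer a guarantee from the brothers to the ensemble. The conversion of Cesa-Bianchi, Conconi and Gentile [8] needs small online errors, and that of Aden-Ali et al. [9] needs small leave-one-out errors. Neither helps when every brother is bad. The closest work is that of Soloff, Barber and Willett [10], who proved that bagging stabilizes any bounded algorithm with values in a Hilbert space; see also [11]. Their theorem and convexity yield the optimal order in expectation for bagging. That theorem averages over all resamples or over many independent ones, and does not cover a single nested sequence of training sets.

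In this paper we show that the single nested sequence suffices. For any order-blind student in this setting, the expected generalization error of $K$ equally spaced brothers exceeds the mean training error by at most $\pi LR/\sqrt K$. This holds even if neighboring brothers differ by one example. Time averaging therefore turns every order-blind minimizer into a learner of optimal order, with no regularizer and no tuning. For students that use the order of the examples, we show that the optimal exponent drops from $1/2$ to $1/4$. To our knowledge, both results are new.

## 2. Model

The examples $z^1,z^2,\dots$ are drawn independently from an arbitrary distribution $P$. The student after $m$ examples is a vector $J^m\in W$. Here $W$ is a closed convex subset of a ball of radius $R>0$ in a real separable Hilbert space $H$ of any dimension.

The error $\epsilon(J,z)$ is convex in $J\in W$. It is also $L$-Lipschitz in $J$, except in Theorem 2(b). All maps are assumed measurable and all errors integrable. The generalization error and the training error are

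$$
\epsilon_g(J)=\mathbb E_z\,\epsilon(J,z),\qquad \epsilon_t^m(J)=\frac1m\sum_{i=1}^m\epsilon(J,z^i).
$$

The teacher $B$ is a minimizer of $\epsilon_g$ on $W$, which exists by weak compactness. The excess error of $J$ is $\epsilon_g(J)-\epsilon_g(B)$. We do not assume $\epsilon_g(B)=0$, so unlearnable problems are included.

A student is an *$\eta$-minimizer* if $\epsilon_t^m(J^m)\le\min_W\epsilon_t^m+\eta$ for all $m\ge1$, and a *minimizer* if $\eta=0$. We distinguish two cases.

**Order-Blind Case.** The student is $J^m=A(z^1,\dots,z^m)$, where $A$ is invariant under permutations of its arguments and $J^0\in W$ is fixed. A unique minimizer is of this type. So is full-batch projected gradient descent from a fixed starting point, and so is any algorithm that is restarted on a sorted list of the examples.

**Order-Aware Case.** The student is an arbitrary function of the sequence $(z^1,\dots,z^m)$. This includes warm-started solvers, as well as online rules whose iterates stay in $W$.

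Randomized students are covered by conditioning on a seed that is independent of the examples. We write $\mathcal F_m=\sigma(z^1,\dots,z^m)$. An ensemble of $K$ brothers is

$$
\bar J=\sum_{k=1}^K C_kJ^{m_k},\qquad \sum_{k=1}^KC_k=1 .
$$

Our upper bounds use $C_k=1/K$.

## 3. Theory

### 3.1 Response of the ensemble to one example

One additional example can move every brother by a distance of order $R$. We first show that these displacements cancel in the time average. The statement involves neither an error function nor a distribution of examples.

**Theorem 1.** *Let $A$ be any map from the subsets of $\{1,\dots,n\}$ to a ball of radius $R$ in $H$. Put $1,\dots,n$ in uniformly random order, and let $S_i^m$ consist of the first $m$ elements other than $i$. Define*

$$
\Delta_i=\frac1n\sum_{m=0}^{n-1}\Big[A(S_i^m\cup\{i\})-A(S_i^m)\Big].
$$

*Then*

$$
\sum_{i=1}^n\mathbb E\|\Delta_i\|^2\le\pi^2R^2. \tag{1}
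$$

*The constant $\pi^2$ is the smallest that works for all $n$ and $H$.*

The proof uses independent arrival times, as in Owen's formula for the Shapley value [12], and the biased Fourier basis [13]. The result is a discrete relative of Davie's estimate [14], by which integration along a Brownian path smooths a bounded function.

*Proof.* After a translation we may assume $\|A\|\le R$. Generate the order by independent uniform times $U_1,\dots,U_n\in(0,1)$. Put

$$
S(\tau)=\{j:U_j\le\tau\},\qquad \partial_iA(S)=A(S\cup\{i\})-A(S\setminus\{i\}),
$$

$$
\tilde\Delta_i=\int_0^1\partial_iA(S(\tau))\,d\tau .
$$

The points $U_j$, $j\ne i$, cut $(0,1)$ into $n$ gaps. The gap lengths have mean $1/n$ and are independent of the relative order of these points. Thus $\Delta_i$ is the conditional mean of $\tilde\Delta_i$ given that relative order. By Jensen's inequality it suffices to prove (1) for $\tilde\Delta_i$.

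For $I\subset\{1,\dots,n\}$ let

$$
\phi_I^\tau=\prod_{j\in I}\frac{\mathbf 1\{U_j\le\tau\}-\tau}{\sqrt{\tau(1-\tau)}} .
$$

For fixed $\tau$ these form an orthonormal basis of the functions of $S(\tau)$. Hence there are coefficients $a_I(\tau)\in H$ with

$$
A(S(\tau))=\sum_Ia_I(\tau)\phi_I^\tau,\qquad \sum_I\|a_I(\tau)\|^2\le R^2, \tag{2}
$$

and

$$
\partial_iA(S(\tau))=\frac1{\sqrt{\tau(1-\tau)}}\sum_{I\ni i}a_I(\tau)\,\phi_{I\setminus\{i\}}^\tau . \tag{3}
$$

Change the time variable to $\theta=\frac12\ln\frac{\tau}{1-\tau}$. Then $d\tau/\sqrt{\tau(1-\tau)}=d\theta/\cosh\theta$. For $\tau\le\tau'$,

$$
\mathbb E\,\phi_{\{j\}}^\tau\phi_{\{j\}}^{\tau'}=\sqrt{\frac{\tau(1-\tau')}{\tau'(1-\tau)}}=e^{-|\theta-\theta'|}.
$$

By independence, $\mathbb E\,\phi_I^\tau\phi_{I'}^{\tau'}$ equals $e^{-|I||\theta-\theta'|}$ if $I=I'$ and zero otherwise. Regard $a_I$ as a function of $\theta$. Each $I$ occurs in (3) for exactly $|I|$ values of $i$, so

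$$
\sum_i\mathbb E\|\tilde\Delta_i\|^2
=\sum_{I\ne\emptyset}|I|\iint a_I(\theta)\cdot a_I(\theta')\,
\frac{e^{-(|I|-1)|\theta-\theta'|}}{\cosh\theta\,\cosh\theta'}\,d\theta\,d\theta' . \tag{4}
$$

The integrals converge absolutely by (2). Using $a\cdot a'\le(\|a\|^2+\|a'\|^2)/2$ and the symmetry of the kernel, we bound (4) by

$$
\sum_{I\neq\emptyset}\int\|a_I(\theta)\|^2\,h_{|I|}(\theta)\frac{d\theta}{\cosh\theta},
\qquad
h_k(\theta)=k\int\frac{e^{-(k-1)|\theta-\theta'|}}{\cosh\theta'}\,d\theta' .
$$

We have $h_k\le\pi$ for every $k$:

- For $k=1$, $h_1=\int d\theta'/\cosh\theta'=\pi$.
- For $k=2$, the Cauchy–Schwarz inequality gives $h_2\le2\sqrt2$, since $\int e^{-2|\theta|}d\theta=1$ and $\int\cosh^{-2}\theta\,d\theta=2$.
- For $k\ge3$, the bound $\cosh\ge1$ gives $h_k\le2k/(k-1)\le3$.

By (2), the sum (4) is therefore at most $\pi R^2\int d\theta/\cosh\theta=\pi^2R^2$.

For sharpness, take $H=\mathbb R^n$ and $R=1$. Let $A(S)$ be the unit vector in the direction of $\mathbf 1_S-(|S|/n)\mathbf 1$, and let $A=0$ on the empty and the full set. The $i$th coordinate of $\Delta_i$ is

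$$
\frac1{\sqrt n}\cdot\frac1n\sum_{m=0}^{n-1}\left(\sqrt{\frac{n-m-1}{m+1}}+\sqrt{\frac m{n-m}}\right)=\frac{\pi+o(1)}{\sqrt n},
$$

because both Riemann sums tend to $\pi/2$. ∎

### 3.2 Generalization error

**Order-Blind Case.** We combine $K$ brothers separated by an integer interval $g\ge1$, and define

$$
\bar J=\frac1K\sum_{k=0}^{K-1}J^{kg},\qquad
\bar\epsilon_t=\frac1K\sum_{k=1}^{K}\mathbb E\,\epsilon_t^{kg}(J^{kg}). \tag{5}
$$

The ensemble uses $T=(K-1)g$ examples. For $g=1$ we have $K=T+1$.

**Theorem 2.** *Let the student be order-blind, and let $\bar J$ be given by (5).*

*(a) If $\epsilon$ is convex and $L$-Lipschitz, then*

$$
\mathbb E\,\epsilon_g(\bar J)\le\bar\epsilon_t+\frac{\pi LR}{\sqrt K}. \tag{6}
$$

*For an $\eta$-minimizer, the expected excess error is thus at most $\eta+\pi LR/\sqrt K$.*

*(b) If instead $\epsilon$ is convex and nonnegative and $\sqrt\epsilon$ is $L$-Lipschitz, then*

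$$
\sqrt{\mathbb E\,\epsilon_g(\bar J)}\le\sqrt{\bar\epsilon_t}+\frac{\pi LR}{\sqrt K}. \tag{7}
$$

*Proof.* Regard each block of $g$ examples as one example whose error is the block mean. This preserves $\epsilon_g$, the training errors, order-blindness and the assumptions on $\epsilon$. In (b) the last point follows from Minkowski's inequality. We may therefore take $g=1$.

For a new example $z$, let

$$
\bar J^+(z)=\frac1K\sum_{m=0}^{K-1}A(z^1,\dots,z^m,z)
$$

be the ensemble in which every brother has also seen $z$. Draw $K$ independent examples and, conditionally on them, apply Theorem 1 to the student's outputs on their subsets. For every $i$, the vector $\Delta_i$ has the same unconditional law as $\bar J^+(z)-\bar J$. Hence

$$
\mathbb E\|\bar J^+(z)-\bar J\|^2\le\frac{\pi^2R^2}K. \tag{8}
$$

By convexity,

$$
\epsilon(\bar J^+(z),z)\le\frac1K\sum_{m=0}^{K-1}\epsilon\big(A(z^1,\dots,z^m,z),z\big). \tag{9}
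$$

Since $A$ is symmetric, it has the same expected error on each of its arguments. The $m$th term of the sum therefore has mean $\mathbb E\,\epsilon_t^{m+1}(J^{m+1})$, and the right side of (9) has mean $\bar\epsilon_t$.

For (a), take expectations in

$$
\epsilon(\bar J,z)\le\epsilon(\bar J^+(z),z)+L\|\bar J^+(z)-\bar J\| \tag{10}
$$

and use (8). For an $\eta$-minimizer, $\mathbb E\,\epsilon_t^m(J^m)\le\mathbb E\,\epsilon_t^m(B)+\eta=\epsilon_g(B)+\eta$.

For (b), inequality (10) holds with $\sqrt\epsilon$ in place of $\epsilon$. Taking $L^2$ norms gives (7). ∎

**Order-Aware Case.** Here we compare each brother with its conditional mean one interval earlier.

**Theorem 3.** *Let the student be arbitrary, with values in $W$, and let $\epsilon$ be convex and $L$-Lipschitz. Put $T=Kg$ and $\bar J=K^{-1}\sum_{k=1}^KJ^{kg}$. Then*

$$
\mathbb E\,\epsilon_g(\bar J)\le\frac1T\sum_{k=1}^K\ \sum_{i=(k-1)g+1}^{kg}\mathbb E\,\epsilon(J^{kg},z^i)+LR\left(\frac1{\sqrt K}+\frac1{\sqrt g}\right). \tag{11}
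$$

*The first term is at most $\epsilon_g(B)$ if the student is a minimizer. The same holds if each $J^{kg}$ minimizes the error on the $k$th block alone.*

*Proof.* Put $M_k=\mathbb E[J^{kg}\mid\mathcal F_{(k-1)g}]\in W$. The vectors $J^{kg}-M_k$ are martingale differences with second moments at most $R^2$. The Lipschitz property and convexity give

$$
\mathbb E\,\epsilon_g(\bar J)\le\frac1K\sum_k\mathbb E\,\epsilon_g(M_k)+\frac{LR}{\sqrt K}.
$$

For $i$ in the $k$th block, put $M_{k,i}=\mathbb E[J^{kg}\mid\mathcal F_{(k-1)g},z^i]$. By independence of the examples, the vectors $M_{k,i}-M_k$ are projections of $J^{kg}-M_k$ onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives $\sum_i\mathbb E\|M_{k,i}-M_k\|^2\le R^2$.

Since $M_k$ is independent of $z^i$, the Lipschitz property and conditional Jensen's inequality give

$$
\mathbb E\,\epsilon_g(M_k)=\mathbb E\,\epsilon(M_k,z^i)\le\mathbb E\,\epsilon(J^{kg},z^i)+L\,\mathbb E\|M_{k,i}-M_k\| .
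$$

The mean of the last term over the block is at most $LR/\sqrt g$. This proves (11).

For a minimizer we use the be-the-leader argument [15]. Let $V_m=m\min_W\epsilon_t^m$ and $V_0=0$. The total error of $J^{kg}$ on the $k$th block is at most $V_{kg}-V_{(k-1)g}$. These bounds sum to $V_T$, and $\mathbb EV_T\le T\epsilon_g(B)$. For blockwise minimizers, compare with $B$ on each block. ∎

### 3.3 Fluctuations of the generalization error

In the order-blind case, the optimal order also holds with high probability and without a factor $\ln K$.

**Theorem 4.** *Let the student be an order-blind $\eta$-minimizer, let $\epsilon$ be convex and $L$-Lipschitz, and let $\bar J$ be given by (5). For every integer $q\ge1$, with probability at least $1-3\cdot2^{-q}$,*

$$
\epsilon_g(\bar J)-\epsilon_g(B)\le\eta+86\,LR\sqrt{q/K}.
$$

The first step below is a John–Nirenberg argument, of the kind used by Lê [16] for Davie's estimate. The second uses forward and backward martingales as in [9].

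*Proof.* As before, take $g=1$. We may assume $q\le K$, since the excess error never exceeds $2LR$.

*Step 1: the response.* For $a\le b$ define

$$
X_{a,b}(z)=\sum_{m=a}^{b-1}\big[A(z^1,\dots,z^m,z)-A(z^1,\dots,z^m)\big],
$$

and write $|X|=(\mathbb E_z\|X(z)\|^2)^{1/2}$. Each summand has norm at most $2R$. Freezing $z^1,\dots,z^a$ leaves an order-blind student, so (8) gives

$$
\mathbb E\big[\,|X_{a,b}|^2\,\big|\,\mathcal F_a\big]\le\pi^2R^2(b-a). \tag{12}
$$

Cut $\{0,\dots,K-1\}$ into $q$ nonempty consecutive intervals of length at most $2K/q$. Put $\Lambda=\pi R\sqrt{2K/q}$, and consider one interval $[a,b)$. For any stopping time $s\in[a,b]$, applying (12) on each event $\{s=j\}$ gives $\mathbb E[\,|X_{s,b}|\mid\mathcal F_s]\le\Lambda$.

Let $s_0=a$. Let $s_{j+1}$ be the first $s\in(s_j,b]$ with $|X_{s_j,s}|>5\Lambda$, or $\infty$ if there is none. Put $p_j=\Pr(s_j<\infty\mid\mathcal F_a)$. On the event $\{s_{j+1}<\infty\}$,

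$$
5\Lambda<|X_{s_j,b}|+|X_{s_{j+1},b}| .
$$

Taking expectations gives $5\Lambda p_{j+1}\le\Lambda p_j+\Lambda p_{j+1}$, so $p_j\le4^{-j}$.

Let $\nu$ be the number of finite $s_j$. These times cut $X_{a,b}$ into $\nu$ pieces, each of norm at most $5\Lambda+2R\le6\Lambda$. Moreover, $\nu$ is $\mathcal F_b$-measurable, and

$$
\mathbb E[2^\nu\mid\mathcal F_a]=1+\sum_{j\ge0}2^jp_j\le3 .
$$

By successive conditioning and Markov's inequality, the sum of $\nu$ over the $q$ intervals exceeds $3q$ with probability at most $(3/8)^q\le2^{-q}$. Outside this event,

$$
|X_{0,K}|\le18q\Lambda\le80R\sqrt{qK}. \tag{13}
$$

*Step 2: the training errors.* Put $\xi^m=\epsilon(J^m,z^m)-\epsilon(B,z^m)$, which lies in $[-2LR,2LR]$. Averaging (9) and (10) over $z$ alone gives

$$
\epsilon_g(\bar J)-\epsilon_g(B)\le\frac1K\sum_{m=1}^K\mathbb E[\xi^m\mid\mathcal F_{m-1}]+\frac LK|X_{0,K}| . \tag{14}
$$

Let $\mathcal G_m$ be generated by the symmetric functions of $z^1,\dots,z^m$ and by $z^{m+1},\dots,z^K$. These $\sigma$-fields decrease with $m$, and $\xi^m$ is $\mathcal G_{m-1}$-measurable. Order-blindness gives

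$$
\mathbb E[\xi^m\mid\mathcal G_m]=\epsilon_t^m(J^m)-\epsilon_t^m(B)\le\eta .
$$

Apply the Hoeffding–Azuma inequality forward to $\mathbb E[\xi^m\mid\mathcal F_{m-1}]-\xi^m$, and backward to $\xi^m-\mathbb E[\xi^m\mid\mathcal G_m]$. Both sequences have conditional ranges of length at most $4LR$. Each average therefore exceeds $3LR\sqrt{q/K}$ with probability at most $e^{-9q/8}\le2^{-q}$.

Outside these two events, the first term of (14) is at most $\eta+6LR\sqrt{q/K}$. Adding (13) completes the proof. ∎

## 4. Results and Discussion

We now show that the rates obtained above cannot be improved. The examples use the sequence space $\ell^2$, with unit coordinate vectors $e_j$. The problem in part (a) is essentially that of Shalev-Shwartz et al. [5].

**Theorem 5.**

*(a) There is a problem with $L=R=1$ and an order-blind minimizer with the following property. Almost surely, every combination of $K$ of its outputs, with weights summing to one, has excess error at least $1/(2\sqrt K)$. The outputs may come from any finite subsets of the examples.*

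*(b) For every $T\geq1$ there is a problem with $L=R=\sqrt2$ and an order-aware minimizer with the following property. Almost surely, every combination of $J^0,\dots,J^T$ with weights summing to one has excess error at least $T^{-1/4}/6$. The weights may be negative and may depend on the examples.*

*(c) For every $g\geq1$ there is a problem with $L=R=\sqrt2$ and an order-blind minimizer with the following property. The mean of its outputs on $K$ disjoint blocks of $g$ examples has expected excess error at least $1/(2\sqrt K)+1/(8\sqrt g)$, and hence at least $(Kg)^{-1/4}/2$.*

*Proof.* Throughout, $Z$ is a random set that contains each positive integer independently with probability $1/2$. Almost surely, finitely many such sets leave some integer uncovered. On the exceptional null event the students below output zero in place of $e_j$.

(a) Let $W$ be the unit ball of $\ell^2$, and let

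$$
\epsilon(J,Z)=\Big(\sum_{j\in Z}J_j^2\Big)^{1/2}.
$$

The teacher is $B=0$. The student outputs $e_j$, where $j$ is the least integer outside all the sets it has seen. Its training error is zero. By Jensen's inequality, $\epsilon_g(J)\ge\|J\|/2$ for every $J\in\ell^2$. A combination of $K$ outputs has at most $K$ nonzero coordinates, and they sum to one. Its norm is therefore at least $K^{-1/2}$.

(b) Put $G=\lceil\sqrt T\rceil$. Write $J=(u,v)\in\ell^2\oplus\mathbb R^{2T}$, and let $W$ be the ball of radius $\sqrt2$. An example is $z=(Z,i)$, where $i$ is uniform on $\{1,\dots,2T\}$ and independent of $Z$. Define

$$
\epsilon(J,z)=\max\Big\{0,\ \sup_{\Gamma\subset Z,\ |\Gamma|\le G}\ \frac1{\sqrt G}\sum_{j\in\Gamma}u_j-v_i\Big\}.
$$

This is a supremum of linear functions with gradients of norm at most $\sqrt2$. It is nonnegative and vanishes at $B=0$.

Divide time into periods of $G$ steps. At the start of a period, the student picks the least $j$ outside all earlier sets $Z$, and it keeps $u=e_j$ throughout the period. It sets $v_i=G^{-1/2}$ for the labels $i$ seen so far in the current period, and $v_i=0$ otherwise. Initially $J^0=(e_1,0)$.

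Then $\|J^m\|^2\le2$. Examples from earlier periods have zero error because their sets omit $j$ and $v_i\geq0$. Examples from the current period have zero error because $v_i=G^{-1/2}$. The student is thus a minimizer.

There are at most $G$ periods up to time $T$. For any combination $(\bar u,\bar v)$, the vector $\bar u$ therefore has at most $G$ nonzero coordinates, and they sum to one. With probability at least $1/2$, a new example carries a label that has not occurred before, so that $\bar v_i=0$. Taking $\Gamma=Z\cap\operatorname{supp}\bar u$ and averaging over $Z$ gives

$$
\epsilon_g(\bar J)\ge\frac12\cdot\frac1{2\sqrt G}\ge\frac{T^{-1/4}}6 .
$$

(c) Add to the problem in (a) a weight $w\in[-1,1]$ with error $sw$. Here $s=\pm1$ is independent of $Z$ and has mean $\gamma=1/(2\sqrt g)$. The student takes $w=-1$ if its observed signs have a positive sum, and $w=1$ otherwise. The added excess error is $\gamma(1+w)$.

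The relative entropy between $g$ such signs and $g$ fair signs is at most $g\gamma^2=1/4$. Pinsker's inequality gives $\Pr(w=1)\ge1/2-1/\sqrt8>1/8$. By linearity, the added expected excess error of the ensemble is at least $\gamma/4=1/(8\sqrt g)$. Part (a) supplies the other term. ∎

Table I follows from Theorems 2, 3 and 5 by rescaling. For the two middle rows, the upper bound uses $K=g=\lfloor\sqrt T\rfloor$.

**Table I.** Worst-case expected excess error of ensembles of minimizers with $T$ examples, for the best number of members, up to absolute constants. The dimension is unrestricted.

| Ensemble | Excess error |
|---|---|
| Space domain, all students use the same examples | $LR$ |
| Space domain, equal disjoint blocks and uniform weights | $LR\,T^{-1/4}$ |
| Time domain, order-aware student | $LR\,T^{-1/4}$ |
| Time domain, order-blind student | $LR\,T^{-1/2}$ |

The last row has the best order attainable by any algorithm [3]. In the problem of Theorem 5(a), every single brother has excess error $1/2$, so the entire gain comes from combining them. The same problem shows that order $T$ members are needed to reach this rate, however their training sets are chosen. The time-domain ensemble thus also uses the smallest possible number of members, up to a constant.

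The gain persists when the dimension is proportional to $T$. Theorem 1 of [7] gives a $1$-Lipschitz, strongly convex problem on the unit ball of $\mathbb R^{6T}$ whose minimizer has excess error of order one with probability at least $1/2$. That minimizer is unique and hence order-blind. By (6), its time average has expected excess error at most $\pi/\sqrt{T+1}$.

The two-time overlap studied in [1, 2] shows the mechanism. Consider a stationary student that applies a symmetric map to its last $M$ examples, and let $Q(s)=\mathbb E[J^m\cdot J^{m+s}]$. Define the response $r^m(z)$ by replacing the newest example with $z$ and subtracting the mean over $z$. For $0\le s<M$, two windows at lag $s$ share $M-s$ examples if both receive the same $z$. They share $M-s-1$ examples if they receive independent ones. Therefore

$$
\mathbb E\big[r^m(z)\cdot r^{m+s}(z)\big]=Q(s)-Q(s+1).
$$

The sum over these lags is $Q(0)-Q(M)$, which is the variance of the student and is at most $R^2$. A student that responds strongly to single examples must lose that response quickly. Theorem 1 establishes the corresponding cancellation for a growing training set.

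Theorem 2(b) applies to order-blind versions of both kinds of perceptron in [2]. Let $H=\mathbb R^N$, $t=T/N$ and $g=1$, and let the examples $(x,y)$ have any distribution with $\|x\|\le1$.

- For a linear perceptron with error $\frac12(y-J\cdot x)^2$ and $\|J^m\|\le l\sqrt N$, we obtain $\sqrt{\mathbb E\,\epsilon_g(\bar J)}\le\sqrt{\bar\epsilon_t}+\pi l/\sqrt{2t}$.
- For a sign perceptron, suppose that the student always satisfies $\|J^m\|\le\sqrt N$ and $yJ^m\cdot x\ge\kappa>0$ on all its examples. Apply (7) to $\epsilon=\max(0,1-yJ\cdot x/\kappa)^2$. The expected misclassification rate of $\bar J$ is then at most $\pi^2/(\kappa^2t)$, whichever such separators the student chooses.

Finally, for $g=1$ the proof of Theorem 2 uses only exchangeability of the examples, including the new one. Suppose that any $T$ convex $L$-Lipschitz error functions are presented in uniformly random order. At step $n$, predict with the mean of the states $J^0,\dots,J^{n-1}$ of an order-blind minimizer. Summing (6) over $n$ shows that the expected total error exceeds that of the best fixed vector by at most $2\pi LR\sqrt T$.

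These guarantees concern statistical accuracy and not computational cost, since an order-blind student generally stores its examples. The gradient and perceptron rules of [2] are order-aware, so Theorems 2 and 4 do not apply to those rules.

## 5. Conclusion

We have determined the worst-case performance of time-domain ensembles of minimizers for convex Lipschitz errors on bounded convex sets in Hilbert space. For an order-blind minimizer, the plain mean of the brothers attains the optimal order $LR/\sqrt T$, both in expectation and with high probability. This holds even when every brother fails to generalize. It follows from a sharp bound on the response of a time average to one example. If the minimizer may use the order of the examples, the best rate with weights summing to one is of order $LR\,T^{-1/4}$.
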